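\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[The quaternionic numerical radius and its dual norm]
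{A short proof of the semidefinite programming characterizations of the quaternionic numerical radius and its dual norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedland showed that the numerical radius of a quaternionic matrix and its dual norm are values of semidefinite programs, and that an interior point method approximates both in polynomial time. We prove the two formulas using only an average over the unit circle, completion of squares, and the separation of a point from a compact convex set. Neither spectral theory nor the strong duality theorem of semidefinite programming is needed. For the complexity statement we compute each norm from the formula for the other one, which makes the feasible sets independent of the input matrix.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $\HH$ be the skew-field of quaternions, with real basis $1,\bi,\bj,\bk$. Write $A^*$ for the conjugate transpose of a quaternionic matrix $A$, and put $\|\x\|=\sqrt{\x^*\x}$ for a column vector $\x\in\HH^n$. Let $\rH_n(\HH)$ be the real space of all $M\in\HH^{n\times n}$ with $M^*=M$. The notation $M\succeq0$ means that $M^*=M$ and $\x^*M\x\ge0$ for all $\x$. We give $\HH^{n\times n}$ the real inner product $\langle A,B\rangle=\Re\tr A^*B$, with norm $\|\cdot\|_F$. The numerical radius of $A\in\HH^{n\times n}$ and its dual norm are
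\[
r(A)=\max_{\|\x\|=1}|\x^*A\x|,\qquad r^\vee(A)=\max_{r(B)\le1}\langle A,B\rangle .
\]

Friedland \cite[\S5]{Fri23} proved the semidefinite programming (SDP) characterizations
\begin{align}
r(A)&=\min\Big\{a\in\R:\begin{bmatrix}aI_n+Z&A\\A^*&aI_n-Z\end{bmatrix}\succeq0,\ Z\in\rH_n(\HH)\Big\},\label{eq:r}\\
r^\vee(A)&=\min\Big\{\tr X:\begin{bmatrix}X&A\\A^*&X\end{bmatrix}\succeq0,\ X\in\rH_n(\HH)\Big\}.\label{eq:rvee}
\end{align}
He combined them with a general theorem of de~Klerk and Vallentin \cite{dKV16} to show that the short step primal interior point method approximates both norms in polynomial time. Over $\CC$, the first formula goes back to Ando \cite{And73}, the second to Mathias \cite{Mat93}, and the complexity statement to Friedland and Li \cite{FL23}. Our purpose is to give a simpler proof of the three quaternionic results.

The proof in \cite{Fri23}, like the one in \cite{FL23}, starts with \eqref{eq:rvee}. It finds the extreme points of the dual unit ball, diagonalizes $X$, removes its kernel, and rescales $A$ to a contraction. It then uses the singular value decomposition to write the contraction as a convex combination of unitary matrices, and diagonalizes these over $\HH$. Strong SDP duality gives \eqref{eq:r}. Finally, each program is made bounded with a slack variable, and inner and outer radii are estimated for each feasible set. One could also approach the formulas through the equality of $r(A)$ with the numerical radius of the complex representation of $A$ \cite{Kum19}, but that route still requires proofs of the complex theorems.

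We construct $Z$ directly, by minimizing a nonnegative quadratic form. A single chain of inequalities then yields both formulas, and none of the diagonalizations above is needed. For the algorithm we maximize over the two unit balls, instead of minimizing in \eqref{eq:r} and \eqref{eq:rvee}. These maximum problems occur in \cite{Fri23} as dual programs. They are already bounded, and the identity matrix is an interior point of both, so one short verification covers the two norms.

Over $\CC$ the idea behind our construction is classical. The matrix we obtain is Ando's extremal solution, which he found using dilation theory \cite{And73}; Bhatia and Jain \cite{BJ23} treat his theorem through positive block matrices. Taking Schur complements of a positive block Toeplitz form is the method of Dritschel \cite{Dri04} and of Dritschel and Woerdeman \cite{DW05} for the operator Fej\'er--Riesz theorem. Our inequality \eqref{eq:step} is the dissipation inequality of Willems \cite{Wil71} in discrete time. Fej\'er--Riesz factorization was applied to quaternionic numerical ranges, by way of the complex representation, in \cite{MSW24}. We need only the inequality and no factorization, and we observe that it can be proved directly over $\HH$.

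The paper is arranged as follows. In \S\ref{sec:quat} we record elementary facts on quaternionic matrices. In \S\ref{sec:sdp}, which serves only the complexity statement, we specialize the theorem of de~Klerk and Vallentin. In \S\ref{sec:rad} we construct $Z$. In \S\ref{sec:char} we deduce Friedland's results as Theorems \ref{thm:r}, \ref{thm:rvee} and \ref{thm:poly}.

\section{Quaternionic matrices}\label{sec:quat}
\subsection{Traces and the real representation}\label{subsec:real}
Quaternions satisfy $\Re pq=\Re qp$. Hence $\Re\tr FG=\Re\tr GF$ whenever both products are defined. We call a quaternionic matrix rational if the four real coordinates of each entry are rational.

These coordinates identify $\HH^m$, with the inner product $\Re\x^*\y$, with the Euclidean space $\R^{4m}$. For $M\in\HH^{m\times m}$ let $\widehat M$ be the real matrix of $\x\mapsto M\x$. Its entries are, up to sign, the coordinates of the entries of $M$. The map $M\mapsto\widehat M$ is an injective homomorphism of real algebras which takes adjoints to transposes. In particular,
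\begin{equation}\label{eq:real}
\tr\widehat M=4\Re\tr M,\qquad
\langle\widehat C,\widehat M\rangle=4\langle C,M\rangle,\qquad
\widehat M\succeq0\iff M\succeq0 .
\end{equation}

\subsection{Completing the square}
The usual Cholesky elimination works over $\HH$.

\begin{lemma}\label{lem:square}
Let $M\in\rH_m(\HH)$ satisfy $M\succeq0$.
\begin{enumerate}[(a)]
\item For $1\le p\le m$ there is $P\in\rH_p(\HH)$, $P\succeq0$, such that
\[
\x^*P\x=\min_{\y\in\HH^{m-p}}\begin{bmatrix}\x\\ \y\end{bmatrix}^*M\begin{bmatrix}\x\\ \y\end{bmatrix},\qquad \x\in\HH^p.
\]
\item $\|M\|_F\le\tr M$, and $\langle M,N\rangle\ge0$ for every $N\succeq0$ of order $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bb$ be the last column of $M$, and let $\alpha\ge0$ be its last entry. If $\alpha>0$, set $\bv=\alpha^{-1/2}\bb$. If $\alpha=0$, then $\z^*M\z$ is a nonnegative real affine function of the last coordinate of $\z$. This forces $\bb=0$, and we set $\bv=0$. In both cases $M=\diag(M',0)+\bv\bv^*$ with $M'$ selfadjoint. Thus
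\[
\z^*M\z=\w^*M'\w+|\bv^*\z|^2,\qquad \z=\begin{bmatrix}\w\\u\end{bmatrix}.
\]
For each $\w$, some $u\in\HH$ makes the last term vanish. Hence the minimum over $u$ is $\w^*M'\w$, and $M'\succeq0$. Repeating this step gives (a), and also a decomposition $M=\sum_k\bv_k\bv_k^*$. Then $\|M\|_F\le\sum_k\|\bv_k\|^2=\tr M$ and $\langle M,N\rangle=\sum_k\bv_k^*N\bv_k\ge0$.
\end{proof}

\section{Complexity of semidefinite programming}\label{sec:sdp}
We quote the general result on real semidefinite programs on which \cite{Fri23} also relies. By \emph{the interior point method} we mean the short step primal method with Diophantine approximation \cite[Algorithm 3]{dKV16}. Let $\mathrm B(G_0,\rho)$ be the closed ball with center $G_0$ and radius $\rho$ in the norm $\|\cdot\|_F$.

\begin{theorem}[{\cite[Theorem 7.1]{dKV16}}]\label{thm:dKV}
Let $\cA$ be an affine space of real symmetric matrices of order $d$, given by rational linear equations, and let $\cF=\{G\in\cA:G\succeq0\}$. Suppose that we are given a rational $G_0\in\cF$ and rational $\rho,R>0$ with
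\[
\cA\cap\mathrm B(G_0,\rho)\subseteq\cF\subseteq\mathrm B(G_0,R).
\]
Let $D$ be a rational symmetric matrix, and let $v_-$ and $v_+$ be the minimum and maximum of $\langle D,\cdot\rangle$ on $\cF$. For rational $\delta\in(0,1)$ the interior point method finds a rational $G\in\cF$ with $\langle D,G\rangle-v_-\le\delta(v_+-v_-)$. Its running time is polynomial in $d$, $|\log\delta|$, $|\log\rho|$, $|\log R|$, and the bit size of $D$, $G_0$ and the equations.
\end{theorem}

\begin{corollary}\label{cor:slice}
Let $\cL\subseteq\rH_m(\HH)$ be a real subspace which contains $I_m$ and is given by a rational basis. Put
\[
\cF(\cL)=\{M\in\cL: M\succeq0,\ \tr M=m\}.
\]
For rational $C\in\rH_m(\HH)$ and rational $\varepsilon\in(0,1)$, the interior point method computes $\max_{M\in\cF(\cL)}\langle C,M\rangle$ within $\varepsilon$, in time polynomial in $m$, $|\log\varepsilon|$, and the bit size of $C$ and the basis.
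\end{corollary}
\begin{proof}
Let $d=4m$ and $\cA=\{\widehat M:M\in\cL,\ \tr\widehat M=d\}$. Gaussian elimination gives independent equations for $\cA$ in polynomial time. By \eqref{eq:real}, the set $\cF$ of Theorem \ref{thm:dKV} is the image of $\cF(\cL)$. For $G\in\cA$ we have
\[
\|G-I_d\|_F\le1\ \Longrightarrow\ G\succeq0\ \Longrightarrow\ \|G-I_d\|_F^2=\|G\|_F^2-d\le d^2 .
\]
So the theorem applies with $G_0=I_d$, $\rho=1$, $R=d$ and $D=-\widehat C/4$. Here $\langle D,\widehat M\rangle=-\langle C,M\rangle$, and Lemma \ref{lem:square}(b) gives $v_+-v_-\le2m\|C\|_F\le m(1+\|C\|_F^2)$. Take $\delta=\varepsilon/\big(m(1+\|C\|_F^2)\big)$.
\end{proof}

\section{The numerical radius}\label{sec:rad}
For $a\in\R$, $X,Z\in\rH_n(\HH)$ and $A,Y\in\HH^{n\times n}$ put
\[
T(a,Z,A)=\begin{bmatrix}aI_n+Z&A\\A^*&aI_n-Z\end{bmatrix},\qquad
S(X,Y)=\begin{bmatrix}X&Y\\Y^*&X\end{bmatrix}.
\]
The next lemma is the main step of the paper.

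\begin{lemma}\label{lem:main}
Let $A\in\HH^{n\times n}$ and $a\ge r(A)$. Then $T(a,Z,A)\succeq0$ for some $Z\in\rH_n(\HH)$.
\end{lemma}
\begin{proof}
For $m\ge0$ and $\x_0,\ldots,\x_m\in\HH^n$ let
\[
Q_m(\x_0,\ldots,\x_m)=2a\sum_{k=0}^m\|\x_k\|^2+2\sum_{k=0}^{m-1}\Re\,\x_k^*A\x_{k+1}.
\]
This is the form of the selfadjoint block tridiagonal matrix with $2aI_n$ on the diagonal, $A$ above it and $A^*$ below it. We claim that $Q_m\ge0$. Put $\x(\theta)=\sum_{k=0}^m\x_ke^{k\theta\bi}$, with the scalars on the right. As $\Re pq=\Re qp$,
\begin{align*}
\|\x(\theta)\|^2&=\sum_{k,l}\Re\big(\x_k^*\x_l\,e^{(l-k)\theta\bi}\big),\\
\Re\big(e^{-\theta\bi}\x(\theta)^*A\x(\theta)\big)&=\sum_{k,l}\Re\big(\x_k^*A\x_l\,e^{(l-k-1)\theta\bi}\big).
\end{align*}
Integration leaves only the terms with exponent zero. Hence
\[
Q_m(\x_0,\ldots,\x_m)=\frac1\pi\int_0^{2\pi}\Big(a\|\x(\theta)\|^2+\Re\big(e^{-\theta\bi}\x(\theta)^*A\x(\theta)\big)\Big)\,d\theta .
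\]
The integrand is nonnegative because $a\ge r(A)$, and the claim follows.

By Lemma \ref{lem:square}(a) there are matrices $P_m\succeq0$ with
\[
\x^*P_m\x=\min_{\x_1,\ldots,\x_m}Q_m(\x,\x_1,\ldots,\x_m).
\]
Let $\x,\y\in\HH^n$. Placing $\x$ in front of a sequence which attains the minimum for $\y$, we get
\begin{equation}\label{eq:step}
\x^*P_{m+1}\x\le2a\|\x\|^2+2\Re\,\x^*A\y+\y^*P_m\y .
\end{equation}
Appending a zero vector to a sequence shows that $\x^*P_m\x$ is nonincreasing in $m$. Also $\|P_m\|_F\le\tr P_m\le\tr P_0$, so the $P_m$ have a limit point $P\in\rH_n(\HH)$. By monotonicity, $\x^*P_m\x\to\x^*P\x$ for every $\x$. In the limit \eqref{eq:step} becomes
\[
0\le\x^*(2aI_n-P)\x+2\Re\,\x^*A\y+\y^*P\y .
\]
This says that $T(a,aI_n-P,A)\succeq0$.
\end{proof}

In particular, if $r(A)=0$ then some $T(0,Z,A)$ is positive semidefinite with trace zero, so $A=0$. Thus the seminorm $r(\cdot)$ is a norm on the real space $\HH^{n\times n}$, and so is $r^\vee(\cdot)$.

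\section{The SDP characterizations of the two norms}\label{sec:char}
\subsection{The formula for $r(\cdot)$}
Define
\[
\cK=\{Y\in\HH^{n\times n}: S(X,Y)\succeq0\text{ for some $X$ with }\tr X=1\}.
\]
By Lemma \ref{lem:square}(b), $\cK$ is a linear image of a compact convex set. So it is compact and convex.

\begin{theorem}\label{thm:r}
Let $A\in\HH^{n\times n}$. Then \eqref{eq:r} holds, and $r(A)=\max_{Y\in\cK}\langle A,Y\rangle$.
\end{theorem}
\begin{proof}
Suppose that $T(a,Z,A)\succeq0$. If $S(X,Y)\succeq0$, then conjugation by $\diag(I_n,-I_n)$ gives $S(X,-Y)\succeq0$. By Lemma \ref{lem:square}(b),
\begin{equation}\label{eq:pair}
0\le\tfrac12\big\langle T(a,Z,A),S(X,-Y)\big\rangle=a\tr X-\langle A,Y\rangle .
\end{equation}
Next choose a unit vector $\x$ and a unit quaternion $t$ with $\bar t\,\x^*A\x=r(A)$. Then
\[
S(\x\x^*,\x t\x^*)=\begin{bmatrix}\x t\\ \x\end{bmatrix}\begin{bmatrix}\x t\\ \x\end{bmatrix}^*\succeq0,\qquad
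\langle\x t\x^*,A\rangle=\Re(\bar t\,\x^*A\x)=r(A).
\]
In particular $\x t\x^*\in\cK$. Together with \eqref{eq:pair} this yields
\[
r(A)\le\max_{Y\in\cK}\langle A,Y\rangle\le a .
\]
Lemma \ref{lem:main} allows $a=r(A)$, and both assertions follow.
\end{proof}

\subsection{The formula for $r^\vee(\cdot)$}
\begin{theorem}\label{thm:rvee}
The closed unit ball of $r^\vee(\cdot)$ is $\cK$, and \eqref{eq:rvee} holds for every $A\in\HH^{n\times n}$.
\end{theorem}
\begin{proof}
By the separation theorem, $Y\in\cK$ if and only if $\langle B,Y\rangle\le\max_{Y'\in\cK}\langle B,Y'\rangle$ for all $B$. The maximum is $r(B)$ by Theorem \ref{thm:r}, so the condition says that $r^\vee(Y)\le1$.

For $A=0$ the minimum in \eqref{eq:rvee} is attained at $X=0$. For $A\ne0$ every feasible $X$ has positive trace, by Lemma \ref{lem:square}(b). A feasible $X$ with trace $s>0$ exists exactly when $A/s\in\cK$, that is, when $s\ge r^\vee(A)$.
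\end{proof}

\subsection{Computation in polynomial time}
\begin{theorem}\label{thm:poly}
Let $A\in\HH^{n\times n}$ and $\varepsilon>0$ be rational. The interior point method computes rational numbers within $\varepsilon$ of $r(A)$ and of $r^\vee(A)$, in time polynomial in $n$, $|\log\varepsilon|$ and the bit size of $A$.
\end{theorem}
\begin{proof}
We may take $\varepsilon<1$. Let $\cL_1$ consist of all matrices $S(X,Y)$, and $\cL_2$ of all matrices $T(a,Z,Y)$. These subspaces of $\rH_{2n}(\HH)$ contain $I_{2n}$, and the real coordinates of $a,X,Y,Z$ give bases with coordinates $0,\pm1$. The condition $\tr M=2n$ means $\tr X=n$ on $\cL_1$, and $a=1$ on $\cL_2$. Hence the block $Y$ ranges over $n\cK$ on $\cF(\cL_1)$. On $\cF(\cL_2)$ it ranges over $\{Y:r(Y)\le1\}$, by Lemma \ref{lem:main} and \eqref{eq:r}.

Let $C=\frac12S(0,A)$, so that $\langle C,M\rangle=\langle A,Y\rangle$ on both subspaces. Theorem \ref{thm:r} and the definition of $r^\vee(\cdot)$ give
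\[
r(A)=\frac1n\max_{M\in\cF(\cL_1)}\langle C,M\rangle,\qquad
r^\vee(A)=\max_{M\in\cF(\cL_2)}\langle C,M\rangle .
\]
Corollary \ref{cor:slice} applies to both maxima.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And73} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 11--15.

\bibitem{BJ23} R. Bhatia and T. Jain, The numerical radius and positivity of block matrices, arXiv:2307.16014.

\bibitem{dKV16} E. de Klerk and F. Vallentin, On the Turing model complexity of interior point methods for semidefinite programming, \emph{SIAM J. Optim.} 26 (2016), 1944--1961. Numbering as in arXiv:1507.03549.

\bibitem{Dri04} M. A. Dritschel, On factorization of trigonometric polynomials, \emph{Integral Equations Operator Theory} 49 (2004), 11--42.

\bibitem{DW05} M. A. Dritschel and H. J. Woerdeman, Outer factorizations in one and several variables, \emph{Trans. Amer. Math. Soc.} 357 (2005), 4661--4679.

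\bibitem{Fri23} S. Friedland, On semidefinite programming characterizations of the numerical radius and its dual norm for quaternionic matrices, \emph{Commun. Optim. Theory} (2025); arXiv:2311.01629.

\bibitem{FL23} S. Friedland and C.-K. Li, On semidefinite programming characterizations of the numerical radius and its dual norm, arXiv:2308.07287.

\bibitem{Kum19} P. Santhosh Kumar, A note on convexity of sections of quaternionic numerical range, \emph{Linear Algebra Appl.} 572 (2019), 92--116.

\bibitem{Mat93} R. Mathias, Matrix completions, norms and Hadamard products, \emph{Proc. Amer. Math. Soc.} 117 (1993), 905--918.

\bibitem{MSW24} A. van der Merwe, M. van Straaten and H. J. Woerdeman, Fej\'er--Riesz factorization in the QRC-subalgebra and circularity of the quaternionic numerical range, \emph{Adv. Oper. Theory} 9 (2024), doi:10.1007/s43036-024-00330-z.

\bibitem{Wil71} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control} 16 (1971), 621--634.
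\end{thebibliography}

\end{document}
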